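\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,float}
\usepackage[authoryear]{natbib}
\usepackage{geometry}
\newtheorem{Th}{Theorem}
\newtheorem{prop}{Proposition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\net}{net}
\DeclareMathOperator{\sdp}{sdp}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}

\title{Which objectives lead to Hebbian/anti-Hebbian networks?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Similarity matching objectives yield local learning rules because, after a change of variables, they separate over synapses. Which other objectives can a Hebbian/anti-Hebbian network optimize? Here we answer this question for linear networks with interneurons and weak intrinsic noise. A continuous objective of second moments is realized to arbitrary accuracy if and only if it is convex and nondecreasing in the output covariance. Separability is not needed, and the dependence on input-output correlations is unrestricted. Such networks can follow gradient descent on any smooth objective of the neural filters. If an arithmetic circuit computes the objective, the number of neurons is linear in the size of the circuit and its input, at every accuracy. When inhibition is driven by the outputs alone, the least number of neurons is polynomially equivalent to the least size of a semidefinite representation. This yields an objective on five outputs for which no fixed number of interneurons suffices. Finally, we prove the conjecture of Pehlevan, Sengupta and Chklovskii on fractional exponents for all $0<p<1$, and show that feedback inhibition can learn the solutions exactly when $p\ge1/2$.
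\end{abstract}

\section{Introduction}

A synapse has access to the activities of two neurons and to little else, whereas a computational objective describes a whole population. A normative theory of learning must connect the two. Its most basic question is which objectives can be connected to local rules at all.

\citet{psc} explained the best known case. They rewrote similarity matching as a min-max problem in which every synapse contributes its own term. Gradient descent-ascent then gives Hebbian feedforward and anti-Hebbian lateral rules for Principal Subspace Projection (PSP) and Principal Subspace Whitening (PSW). They also expressed the two problems through matrix powers with exponents $2/3$ and $1/2$, and conjectured that a continuum of exponents selects the principal subspace.

The method has since been extended one family of objectives at a time. Examples include correlation games \citep{seungzung} and structured and deep networks \citep{obeid}. For tasks such as canonical correlation analysis, it led to multicompartment neurons with non-Hebbian plasticity \citep{lipshutz23}. Adding auxiliary neurons to simplify an objective is an older device \citep{mjolsness}, which \citet{pc15} used to obtain interneurons. In a different setting, \citet{lindsey} proved a universality theorem for deep networks that combine local updates with supervised feedback. To our knowledge, no earlier result delimits the objectives of recurrent Hebbian/anti-Hebbian networks or determines how many neurons an objective requires.

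Here we do both. The main step is a circuit in which spontaneous activity enforces arbitrary linear relations among synapses that never communicate with each other. With this circuit, anti-Hebbian plasticity solves a general semidefinite program.

The paper is organized as follows. In Section \ref{S2}, we define the networks and derive their objectives. In Section \ref{S3}, we characterize these objectives and show that the networks can perform gradient descent on any smooth function of their filters. In Section \ref{S4}, we relate network size to the size of semidefinite representations and deduce lower bounds. In Section \ref{S5}, we settle the conjecture on fractional exponents and determine which exponents feedback inhibition can learn.

\section{From Hebbian/anti-Hebbian networks to objectives}\label{S2}

\subsection{Online algorithm with interneurons}

The inputs $x\in\mathbb R^n$ are centered and have covariance $C\succ0$, with eigenvalues $\sigma_1\ge\dots\ge\sigma_n$. The activity $z=(y,h)\in\mathbb R^N$ consists of $k$ outputs $y=P^\top z$ and $N-k$ interneurons $h$. Here $P$ is formed by the first $k$ columns of the identity. Matrix norms and inner products are Frobenius. The symbol $\circ$ denotes the entrywise product, and division by a matrix is also entrywise.

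A \emph{network} is specified by the following constants, none of which depends on the data:
a Hebbian gain $\lambda>0$, anti-Hebbian gains $c_{ij}=c_{ji}>0$, a symmetric matrix $M^0$ of baseline lateral weights, and fixed input weights $G\in\mathbb R^{N\times n}$. If $G=0$, interneurons are driven only through the outputs, and we speak of a \emph{feedback network}. The plastic weights are $W\in\mathbb R^{k\times n}$ and a symmetric $N\times N$ matrix $M\succ0$. Neurons receive independent white noise of small intensity $\varepsilon$.

\begin{algorithm}[H]
\caption{Online Hebbian/anti-Hebbian learning}\label{alg}
\begin{algorithmic}[1]
\STATE Receive an input $x$.
\STATE Neural activity: run to stationarity
\[ dz=\big[(PW+G)x-Mz\big]\,d\gamma+\sqrt{2\varepsilon}\,dB_\gamma . \]
\STATE Plasticity:
\[ \Delta W_{ij}=2\eta\,(\lambda y_ix_j-W_{ij}),\qquad
\Delta M_{ij}=\frac\eta\tau\,\big(c_{ij}z_iz_j-M_{ij}+M^0_{ij}\big). \]
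\end{algorithmic}
\end{algorithm}

Both rules are local and consist of a product of two activities and a linear decay. The PSP network of \citet{psc} is the case $N=k$, $\lambda=c_{ij}=1$, $M^0=0$, $G=0$, $\varepsilon=0$.

As in that work, we analyze the averaged, or offline, dynamics. Given $x$, the stationary activity has mean $M^{-1}(PW+G)x$ and covariance $\varepsilon M^{-1}$. Define
\[
Z=M^{-1}(PW+G)C^{1/2},\qquad \Gamma=ZZ^\top+\varepsilon M^{-1},\qquad F=P^\top M^{-1}(PW+G).
\]
Thus $\Gamma$ is the covariance of $z$, and the rows of $F$ are the neural filters. The offline dynamics is
\begin{equation}\label{ode}
\frac{dW}{dt}=2(\lambda FC-W),\qquad \tau\frac{dM}{dt}=c\circ\Gamma-(M-M^0).
\end{equation}

\subsection{Derivation of the objective}

Collect $T$ inputs, outputs and activities in the columns of $X$, $Y$ and $\mathcal Z$. Put $d=k+n$ and
\[
\Sigma=\begin{bmatrix}S&R\\R^\top&C\end{bmatrix}
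=\frac1T\begin{bmatrix}YY^\top&YX^\top\\XY^\top&XX^\top\end{bmatrix},
\qquad
\cost(M)=\sum_{i,j}\frac{(M_{ij}-M^0_{ij})^2}{2c_{ij}} .
\]
Up to learning rates, Eq.~\eqref{ode} is gradient descent in $W$ and ascent in $M$ on the minimum over $\mathcal Z$ of the mixed objective
\[
\frac1\lambda\|W\|^2+\frac1T\Tr\big(\mathcal Z^\top M\mathcal Z-2\mathcal Z^\top(PW+G)X\big)+\varepsilon\log\det M-\cost(M).
\]
We eliminate every variable except the outputs. Minimizing over $W$ gives $-\lambda\|R\|^2$. Minimizing over the interneurons defines a symmetric $d\times d$ matrix $K(M)$ by
\begin{equation}\label{K}
\xi^\top K(M)\,\xi=\min_h\big(z^\top Mz-2z^\top Gx\big),\qquad \xi=(y,x).
\end{equation}
Its output block $K_{yy}$ is positive definite. Maximizing over $M$ gives the \emph{penalty} and the \emph{objective} of the network:
\begin{align}
\Psi_\varepsilon(\Sigma)&=\sup_{M\succ0}\big[\Tr K(M)\Sigma+\varepsilon\log\det M-\cost(M)\big],\label{Psi}\\
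E_\varepsilon(\Sigma)&=\Psi_\varepsilon(\Sigma)-\lambda\|R\|^2.\nonumber
\end{align}
For the PSP network, $E_0=\frac12\|S\|^2-\|R\|^2$. This is the similarity matching cost, up to a factor and a function of $C$. In a feedback network only the block $K_{yy}$ is nonzero, so the penalty depends on $S$ alone.

\subsection{The offline dynamics optimizes the objective}

The following supporting result justifies calling $E_\varepsilon$ the objective. ``Nondecreasing'' always refers to the order of positive semidefinite matrices.

\begin{prop}\label{conv} Every network has the following properties.
\begin{enumerate}
\item $\Psi_\varepsilon$ is convex in $\Sigma$ and nondecreasing in $S$. As $\varepsilon\to0$, it converges to $\Psi_0$ uniformly on bounded sets.
\item Let $\varepsilon>0$ and $\tau\le1/2$. Every solution of Eq.~\eqref{ode} keeps $M\succ0$ and converges to a fixed point. The limiting filter is a critical point of $F\mapsto E_\varepsilon(FCF^\top,FC,C)$. For almost every initial condition, the Hessian there is positive semidefinite.
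\item In a feedback network, the rows of a critical point with positive semidefinite Hessian span a principal subspace of dimension $\operatorname{rank}F$.
\end{enumerate}
\end{prop}
\begin{proof} See Appendix \ref{Aconv}. \end{proof}

The proof adapts the energy function of \citet{seung19}. Global convergence of the noiseless PSP network at $\tau=1/2$ is due to \citet{lipshutz26}, and \citet{centorrino} studied the limit $\tau\to0$.

\section{From objectives to Hebbian/anti-Hebbian networks}\label{S3}

\subsection{Local rules solve semidefinite programs}

In Eq.~\eqref{Psi} each synapse pays a separate cost, which appears to be a severe restriction. Our key result removes it.

\begin{prop}\label{synth}
Let $U(\theta)$, $J(\theta)$ and $\pi(\theta)$ be affine in a vector $\theta$. Here $U$ is symmetric and block diagonal with blocks of orders $m_1,m_2,\dots$, $J$ is symmetric of order $d$, and $\pi$ is a scalar. Suppose that $\F=\{\theta:U(\theta)\succeq0\}$ is nonempty and bounded, and that $J_{yy}\succeq0$ on $\F$. Define
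\begin{equation}\label{maxform}
\Psi(\Sigma)=\max_{\theta\in\F}\big[\Tr J(\theta)\Sigma-\pi(\theta)\big].
\end{equation}
For all large $\nu$ there is a network with at most $4(d^2+\sum_jm_j^2)+1$ neurons, and with $c$, $M^0$, $G$ of size $O(\nu)$, such that
\[
\Psi_0(\Sigma)=\Psi(\Sigma)-\nu\Tr C+\mathrm{const}+O(1/\nu)
\]
uniformly on bounded sets. If only the block $J_{yy}$ is nonzero, a feedback network suffices. In that case $d$ is replaced by $k$ and the term $\nu\Tr C$ is absent.
\end{prop}
\begin{proof} See Appendix \ref{Asynth}. \end{proof}

The mechanism is as follows. Each entry of $J$ and $U$ is stored in its own synapse. These weights must obey linear relations that no single synapse can see. We add a group of interneurons that reaches both ends of all these synapses, wired so that it loses stability when a relation is violated. A small violation therefore amplifies the spontaneous activity of the group. This activity reaches each synapse as an ordinary correlation between its two neurons, and it supplies the Lagrange multiplier of the relation.

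Noise has been used before to make a global gradient local \citep{linsker}, and a separate sleep phase has been used to equalize weights \citep{pogodin}. Our circuit needs no separate phase and allows arbitrary linear relations.

\subsection{Characterization of the objectives}

Let $E(S,R,C)$ be continuous on $\{\Sigma\succeq0:C\succ0\}$. We exhaust this set by the compact convex sets
\[
\D_\rho=\{\Sigma\succeq0:\ \Tr\Sigma\le\rho,\ C\succeq I/\rho\}.
\]
We say that $E$ \emph{leads to a Hebbian/anti-Hebbian network} if for all $\rho,\delta>0$ there are a network and a function $g$ such that
\[
|E_0(\Sigma)-E(\Sigma)-g(C)|<\delta\qquad\text{on }\D_\rho .
\]
The function $g$ has no effect on the optimization over outputs. A single network must serve all the inputs represented in $\D_\rho$. By Proposition \ref{conv}, the same bound holds for $E_\varepsilon$ when $\varepsilon$ is small.

\begin{Th}\label{char} Let $E$ be as above.
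\begin{enumerate}
\item $E$ leads to a Hebbian/anti-Hebbian network if and only if it is convex and nondecreasing in $S$ for each fixed $R$ and $C$.
\item $E$ leads to a feedback network if and only if $E=\Psi(S)-\lambda\|R\|^2+g(C)$, with $\Psi$ convex and nondecreasing and $\lambda\ge0$.
\end{enumerate}
\end{Th}
\begin{proof} See Appendix \ref{Achar}. \end{proof}

Each of the two conditions has a simple origin. Convexity reflects the anti-Hebbian sign of lateral plasticity, and monotonicity reflects the stability of neural activity. Locality imposes no further condition.

\subsection{Networks perform gradient descent on arbitrary objectives}

For a linear filter, $R=FC$. Hence every objective of the filter and the input covariance can be written as $f(R,C)$, and Theorem \ref{char} applies to it. For smooth $f$, the network can reproduce the entire course of learning, and it need not be large.

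An \emph{arithmetic circuit} for $f$ computes it from the entries of $R$ and $C$ and from real constants, using the operations $+,-,\times,\div$. We require that it never divides by zero when $C\succ0$.

\begin{Th}\label{sim}
Let $f(R,C)$ be twice continuously differentiable for $C\succ0$. Let $\mathcal B$ be a compact set of pairs $(R_0,C)$ for which the solution of
\[
dR^*/dt=-\nabla_Rf(R^*,C),\qquad R^*(0)=R_0,
\]
exists on $[0,t_0]$. For every $\delta>0$ there are a network and a noise level $\varepsilon>0$ with the following properties.
\begin{enumerate}
\item Fix any $M(0)\succ0$ and take $\tau$ sufficiently small. For all $(R_0,C)\in\mathcal B$, the solution of Eq.~\eqref{ode} with $W(0)=\lambda R_0$ satisfies
\[
\|F(\lambda t)C-R^*(t)\|\le\delta\qquad(\delta\le t\le t_0).
\]
\item If $f$ has an arithmetic circuit with $m$ gates, the network has $O(m+d^2)$ neurons. The implied constant is absolute.
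\end{enumerate}
\end{Th}
\begin{proof} See Appendix \ref{Asim}. \end{proof}

For example, split the input into two streams, and let $B$ be the corresponding block diagonal part of $C$. Canonical correlation analysis is the generalized eigenvalue problem for $(C,B)$, with objective $\Tr[(FBF^\top)^2-2FCF^\top]$. For $k\le n$ this objective has a circuit with $O(n^3)$ gates. It can therefore be descended by $O(n^3)$ point neurons using only the rules of Algorithm \ref{alg}.

\section{Network size and semidefinite representations}\label{S4}

We now consider feedback networks, which are closest to the architecture of \citet{psc}, and ask how many neurons a given penalty requires.

A \emph{semidefinite representation} of a function $\tilde\Psi$ on a set $\D$ is an identity
\begin{equation}\label{minform}
\tilde\Psi(\Sigma)=\min\{\pi(\theta):\ U(\theta)\succeq0,\ \Sigma(\theta)=\Sigma\},\qquad\Sigma\in\D,
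\end{equation}
where $\pi$, $U$ and $\Sigma(\cdot)$ are affine and $\{U\succeq0\}$ is bounded. Its \emph{size} is the order of $U$. This is the analog for functions of semidefinite extension complexity \citep{gpt}.

In this section the variable is $S$, and the domain is $\mathcal S=\{S\succeq0:\Tr S\le1\}$. Let $\sdp(\Psi,\delta)$ be the least size of a representation whose uniform distance from $\Psi$ is below $\delta$. Let $\net(\Psi,\delta)$ be the least number of neurons in a feedback network whose penalty $\Psi_0$, up to an additive constant, has uniform distance below $\delta$ from $\Psi$.

Two penalties will serve as examples:
\begin{align*}
\Psi_+(S)&=\max\{u^\top Su:\ \|u\|=1,\ u_i\ge0\},\\
\Psi_\pm(S)&=\min\Big\{\sum\nolimits_u w_u:\ w_u\ge0,\ S\preceq\sum\nolimits_{u\in\{\pm1\}^k}w_uuu^\top\Big\}.
\end{align*}
The first is the largest variance seen by an excitatory readout. The second is the least power per channel of a binary signal whose covariance dominates $S$. Both are continuous, convex and nondecreasing.

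\begin{Th}\label{size} Let $\Psi$ be continuous, convex and nondecreasing on $\{S\succeq0\}$.
\begin{enumerate}
\item With an absolute implied constant,
\[
\tfrac16\sdp(\Psi,\delta)\le\net(\Psi,\delta)\le O\big((k+\sdp(\Psi,\delta))^2\big).
\]
\item $\net(\Psi,\delta)$ stays bounded as $\delta\to0$ if and only if $\Psi$ has a semidefinite representation on $\mathcal S$.
\item For $k\ge5$, $\net(\Psi_+,\delta)\to\infty$ as $\delta\to0$. Moreover, $\net(\Psi_\pm,\delta)\ge2^{\Omega(k^{2/13})}$ once $\delta$ is sufficiently small in terms of $k$.
\item For every $k$ there is a convex, nondecreasing, $1$-Lipschitz penalty with $\net(\Psi,1/10)\ge2^{\Omega(k)}$.
\end{enumerate}
\end{Th}
\begin{proof} See Appendix \ref{Asize}. \end{proof}

The lower bounds are unconditional. They allow arbitrary real gains and baselines and unlimited learning time.

\section{Networks for objectives with fractional exponents}\label{S5}

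For $k\le n$ and $0<p<1$, consider
\[
l_p(W)=\Tr\Big(WW^\top-\frac1p\,(WCW^\top)^p\Big),\qquad r=\frac p{1-p}.
\]
Up to a factor, $p=2/3$ and $p=1/2$ give the PSP and PSW objectives of \citet{psc}. The limit $p\to0$ corresponds to the logarithmic objective of \citet{miao}. Item 1 below proves the conjecture mentioned in the Introduction. The other two items identify the exponents that feedback inhibition can learn.

\begin{Th}\label{frac} The objectives $l_p$ have the following properties.
\begin{enumerate}
\item The minimizers of $l_p$ are exactly the matrices $\sum_{i=1}^k\sigma_i^{r/2}u_iv_i^\top$, where the $u_i$ are orthonormal, the $v_i$ are orthonormal, and $Cv_i=\sigma_iv_i$.
\item Let $p\ge1/2$, $0<\sigma_-<\sigma_+$ and $0<\delta<1/2$. There are a feedback network with $O(k^2\log(k/\delta))$ neurons and a noise level $\varepsilon>0$ such that the following holds. For every $C$ with $\sigma_-\le\sigma_k\le\sigma_1\le\sigma_+$, every $\tau\le1/2$ and almost every initial condition, $W(t)$ converges to a point within $\delta$ of a minimizer of $l_p$. The implied constant depends only on $p$ and $\sigma_\pm$.
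\item Let $p<1/2$, and let $C'=\beta C$ with $\beta>\sigma_1/\sigma_n$. There is $\delta>0$ such that no feedback network, of any size and with any $\varepsilon>0$, has fixed points with $W$ within $\delta$ of a minimizer of $l_p$ for both $C$ and $C'$.
\end{enumerate}
\end{Th}
\begin{proof} See Appendix \ref{Afrac}. \end{proof}

At a fixed point with $\lambda=1$ whose weights minimize $l_p$, the output variances are $\sigma_i^{r-1}$. Exponents between $1/2$ and $2/3$ thus describe partial whitening. Exponents below $1/2$ would make stronger inputs produce weaker outputs. PSW lies exactly at the boundary of what feedback inhibition can do.

\section{Discussion}

We determined which objectives of second moments lead to Hebbian/anti-Hebbian networks. Separability over synapses explains why similarity matching needs no interneurons. Once interneurons are available, locality limits the size of a solution rather than its existence. For feedback networks, that size is governed by semidefinite extension complexity.

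The results also separate two circuit motifs. When interneurons are driven only by the outputs, the network learns a principal subspace, however elaborate the lateral wiring is. When fixed input connections are allowed as well, the same plasticity rules can descend any smooth objective of the filters. Observing Hebbian and anti-Hebbian plasticity in a circuit therefore says little about its objective unless the wiring is also known.

Our results have several limits. The necessary conditions concern the networks of Algorithm \ref{alg}, with linear neurons and symmetric anti-Hebbian lateral weights. The constructions are proofs of existence rather than models of particular circuits. They use precisely tuned baselines, their constants grow with the required accuracy, and we do not bound their learning time. The dynamical statements concern the offline equations. It remains open how the class of objectives changes under bounded weights, sparse connectivity or Dale's law.

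\appendix

\section{Proof of Proposition \ref{conv}}\label{Aconv}

\subsection{Proof of item 1}

The penalty is a supremum of affine functions with $K_{yy}\succ0$. It is therefore convex, and nondecreasing in $S$.

Setting $h=0$ in Eq.~\eqref{K} shows that $\Tr K(M)\Sigma\le O(1+\|M\|)$, while the cost grows quadratically. For bounded $\Sigma$ and $0\le\varepsilon\le1$, the supremum may thus be restricted to one bounded set of matrices. Hence $\Psi_\varepsilon\le\Psi_0+O(\varepsilon)$. Replacing $M$ by $M+\varepsilon I$ does not decrease $K(M)$ and changes the cost by $O(\varepsilon)$. Hence $\Psi_\varepsilon\ge\Psi_0-O(\varepsilon)+N\varepsilon\log\varepsilon$.

We record one more fact. For $\varepsilon>0$, the bracket in Eq.~\eqref{Psi} is strongly concave in $M$ and tends to $-\infty$ at singular matrices. Its maximizer is unique and nondegenerate. By the implicit function theorem, the maximizer and $\Psi_\varepsilon$ are analytic in $\Sigma$, and $\nabla\Psi_\varepsilon=K(M)$ at the maximizer.

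\subsection{Proof of item 2}

Put $a=1/(2\tau)\ge1$, and let a dot denote $\frac12d/dt$. We enlarge the system by replacing $PW$ with a full $N\times n$ matrix $\hat W$, whose additional rows obey $\dot{\hat W}_h=-\hat W_h$. The original system is the invariant subspace $\hat W_h=0$. The pair $(Z,M)$ gives coordinates on the enlarged space. Define
\begin{align*}
\ell(Z,M)&=\Tr Z^\top MZ-2\Tr Z^\top GC^{1/2}-\lambda\|P^\top ZC^{1/2}\|^2+\varepsilon\log\det M-\cost(M),\\
D&=\partial_M\ell=\Gamma-(M-M^0)/c,\qquad V=\ell+\frac a2\langle D,c\circ D\rangle .
\end{align*}
Differentiating $MZ=(\hat W+G)C^{1/2}$ gives
\[
\dot M=a\,c\circ D,\qquad M\dot Z=\lambda PP^\top ZC+GC^{1/2}-MZ-\dot MZ .
\]
Consequently,
\begin{align*}
\partial_ZV&=\partial_Z\ell+2\dot MZ=-2M\dot Z,\\
\partial_MV&=-(1-1/a)\,\dot M/c-\varepsilon M^{-1}\dot MM^{-1}.
\end{align*}
Both right sides are negative definite self-adjoint operators applied to the velocities. The dynamics is thus the gradient flow of $V$ in an analytic Riemannian metric.

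Next we show that $V$ has compact sublevel sets. Expanding the square gives
\[
\langle M,\Gamma\rangle-\cost(M)+\tfrac12\langle D,c\circ D\rangle=\langle M^0,\Gamma\rangle+\tfrac12\langle\Gamma,c\circ\Gamma\rangle .
\]
Since $\Tr Z^\top MZ=\langle M,\Gamma\rangle-\varepsilon N$ and $\|Z\|^2\le\Tr\Gamma$, we obtain
\[
V\ge\tfrac12\langle\Gamma,c\circ\Gamma\rangle-O(1+\|\Gamma\|)+\varepsilon\log\det M .
\]
Also $\varepsilon\log\det M\ge-\varepsilon\Tr M^{-1}\ge-\Tr\Gamma$. An upper bound on $V$ therefore bounds $\Gamma$, and with it $Z$ and $M^{-1}$. It then bounds $\det M$, and hence $M$. Every solution stays in a compact set and converges to a critical point of $V$, by the theorem of \citet{loj} on analytic gradient flows.

Suppose the Hessian of $V$ at a fixed point has a negative eigenvalue. Then the linearized flow has a positive eigenvalue. Its eigenvector lies in $\hat W_h=0$, because the additional rows decay. The center-stable manifold theorem, applied to a countable cover of these fixed points, shows that they attract a null set of the original system \citep{panageas}.

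Finally, write $Z=(Y,H)$, where now $Y=FC^{1/2}$. Then $S=YY^\top$, $R=YC^{1/2}$ and $E_\varepsilon=\max_M\min_H\ell$. Let $M(Y)$ be the maximizer and $H(Y)$ the corresponding minimizer. Since $\ell$ is strictly convex in $H$ and $\min_H\ell$ is strictly concave in $M$, they form the unique solution of $\partial_H\ell=0$, $D=0$. Thus
\[
E_\varepsilon=V(Y,H(Y),M(Y)),
\]
and every fixed point lies on this smooth graph. Vanishing of the gradient and semidefiniteness of the Hessian pass from $V$ to $E_\varepsilon$.

\subsection{Proof of item 3}

Here $E_\varepsilon=\Psi_\varepsilon(YY^\top)-\lambda\Tr YCY^\top$. With $K=\nabla\Psi_\varepsilon(S)$, a critical point satisfies
\begin{equation}\label{crit}
KY=\lambda YC .
\end{equation}
The kernel and the row space of $Y$ are therefore invariant under $C$, and they coincide with those of $F$. If $\sigma$ is an eigenvalue of $C$ on the row space, then $\lambda\sigma$ is an eigenvalue of $K$.

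Let $v$ be a unit vector with $Yv=0$ and $Cv=\sigma'v$. Replacing $Y$ by $Y+tuv^\top$ changes the objective by $t^2u^\top(K-\lambda\sigma'I)u+O(t^4)$. A positive semidefinite Hessian forces
\begin{equation}\label{second}
K\succeq\lambda\sigma'I .
\end{equation}
Hence $\sigma\ge\sigma'$, which proves the claim.

\section{Proof of Proposition \ref{synth}}\label{Asynth}

\subsubsection*{Preliminaries}

Restrict $\theta$ to the affine hull of $\F$, and move the origin to a relative interior point. Every $U(\theta)$ then vanishes on $\ker U(0)$. After restricting each block to the range of its value at $0$, we may assume $U(0)\succ0$. We call this step \emph{normalization}.

Let $A(\theta)=J(\theta)\oplus U(\theta)$. Let $\mathcal I$ be the set of pairs $\alpha=(i,j)$, $i\le j$, that lie in a common diagonal block of $A$. The form $v^\top(A(\theta)-A(0))v$ is a combination of the monomials $v_iv_j$ with $(i,j)\in\mathcal I$. Its coefficients determine $\theta$, because $\F$ is bounded. We use them as coordinates, so that $\theta$ ranges over a subspace $\mathcal V\subset\mathbb R^{\mathcal I}$ and
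\[
v^\top A(\theta)v=v^\top A(0)v+\sum_{\alpha=(i,j)}\theta_\alpha v_iv_j .
\]
This formula extends $J$ and $U$ to all of $\mathbb R^{\mathcal I}$. Extend $\pi$ affinely as well. Let $\Pi$ be the orthogonal projection onto $\mathcal V^\perp$.

\subsubsection*{The network}

We use four groups of neurons:
\begin{itemize}
\item $v=(y,\hat x,b)$, one neuron for each row of $A$. The neurons $\hat x$ relay the input, and $b$ corresponds to the rows of $U$.
\item $\omega=(e,w)$, with $e\in\mathbb R$ and $w\in\mathbb R^{\mathcal I}$.
\item $p_\alpha$, one for each $\alpha\in\mathcal I$.
\item $q_j$, one for each component of $v$.
\end{itemize}
Their total number is at most $4|\mathcal I|+1$, as required. Let $s$ be the vector of all the differences
\[
\hat x-x,\qquad p_\alpha-v_i-(\Pi w)_\alpha\quad(\alpha=(i,j)),\qquad q_j-v_j-e .
\]
For a constant $\kappa$ chosen below, define
\begin{align}\label{energy}
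\mathcal E={}&v^\top A(0)v+\frac\kappa\nu\big(\|y\|^2+\|b\|^2+\|\omega\|^2\big)+\nu\|s\|^2\nonumber\\
&+\sum_{\alpha=(i,j)}\theta_\alpha p_\alpha q_j+v^\top\Phi\,\omega+z^\top\Delta z .
\end{align}
Here $\theta\in\mathbb R^{\mathcal I}$ and $\Phi$ are unrestricted. The symmetric matrix $\Delta$ is supported on the synapses not occupied by $\theta$ or $\Phi$. The identity
\[
\mathcal E=z^\top Mz-2z^\top Gx+\nu\|x\|^2
\]
defines a fixed matrix $G$ and parametrizes all symmetric matrices $M$ by $(\theta,\Phi,\Delta)$, with one parameter for each synapse.

We choose $c$ and $M^0$ so that, up to an additive constant which we drop,
\[
\cost(M)=\pi(\theta)+\frac1\nu\big(\|\theta\|^2+\|\Phi\|^2\big)+\nu\|\Delta\|^2 .
\]
This is possible because the right side is a sum of strictly convex quadratics in single synapses. All the constants are $O(\nu)$.

On the subspace $s=0$, we have $p_\alpha q_j=(v_i+(\Pi w)_\alpha)(v_j+e)$. Therefore
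\begin{align}\label{reduced}
\mathcal E|_{s=0}={}&v^\top A(\theta)v+e\,w^\top\Pi\theta+v^\top\big(\Phi+B(\theta)\big)\omega\nonumber\\
&+\frac\kappa\nu\big(\|y\|^2+\|b\|^2+\|\omega\|^2\big)+z^\top\Delta z ,
\end{align}
where $B(\theta)$ is linear in $\theta$. Finally, set
\[
\Lambda(M)=\Tr K(M)\Sigma+\nu\Tr C-\cost(M),
\]
and note that $\min_h\mathcal E=\xi^\top K(M)\xi+\nu\|x\|^2$. We must show that $\sup_{M\succ0}\Lambda(M)=\Psi(\Sigma)+O(1/\nu)$.

\subsubsection*{Lower bound}

Let $\theta\in\F$ attain the maximum in Eq.~\eqref{maxform}. Take $\Phi=-B(\theta)$ and $\Delta=0$. We use $(\xi,b,\omega,s)$ as linear coordinates for $(z,x)$. They do not depend on $\nu$.

Remove the terms with coefficients $\kappa/\nu$ and $\nu$ from Eq.~\eqref{energy}. What remains is a quadratic form with coefficients bounded uniformly over $\F$. Since $\Pi\theta=0$, Eq.~\eqref{reduced} shows that at $s=0$ this form equals $\xi^\top J(\theta)\xi+b^\top U(\theta)b$. Its terms that involve $s$ are bounded in absolute value by
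\[
\frac\nu2\|s\|^2+\frac{\kappa_0}\nu\big(\|\xi\|^2+\|b\|^2+\|\omega\|^2\big)
\]
for large $\nu$, where $\kappa_0$ is independent of $\theta$, $\kappa$ and $\nu$. Choose $\kappa=\kappa_0+1$. Using $U(\theta)\succeq0$, we get
\[
\mathcal E\ge\xi^\top J(\theta)\xi-\frac{\kappa_0}\nu\|x\|^2+\frac1\nu\big(\|y\|^2+\|b\|^2+\|\omega\|^2\big)+\frac\nu2\|s\|^2 .
\]
Setting $x=0$ and using $J_{yy}\succeq0$ shows that $M\succ0$. Minimizing over the interneurons gives $\Lambda(M)\ge\Psi(\Sigma)-O(1/\nu)$.

\subsubsection*{Upper bound}

Let $M\succ0$ be arbitrary, and put $\beta=1/\nu+\|\Delta\|$. Expression \eqref{reduced} is nonnegative whenever $x=0$. Keeping only $b$ nonzero among $(v,\omega)$, and then only $\omega$, we find
\[
U(\theta)\succeq-O(\beta)I,\qquad\|\Pi\theta\|=O(\beta).
\]
Thus $\bar\theta=\theta-\Pi\theta\in\mathcal V$ satisfies $U(\bar\theta)\succeq-\beta'U(0)$ for some $0\le\beta'=O(\beta)$. It follows that $\theta^*=\bar\theta/(1+\beta')$ belongs to $\F$. Since $\bar\theta-\theta^*=\beta'\theta^*$ and $\F$ is bounded, $\|\theta-\theta^*\|=O(\beta)$.

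Now take $b=0$, $\omega=0$ and $s=0$, with $\xi$ arbitrary. Then $\min_h\mathcal E\le\xi^\top J(\theta)\xi+O(\beta)\|\xi\|^2$. Hence
\[
\Lambda(M)\le\Tr J(\theta^*)\Sigma-\pi(\theta^*)+O\big(1/\nu+\|\Delta\|\big)-\nu\|\Delta\|^2\le\Psi(\Sigma)+O(1/\nu).
\]

If only $J_{yy}$ is nonzero, omit $x$ and $\hat x$ throughout. Then $G=0$. This completes the proof.

\section{Proof of Theorem \ref{char}}\label{Achar}

Call a function on a compact convex domain \emph{admissible} if it is continuous and is a supremum of affine functions $\Tr J\Sigma-\pi$ with $J_{yy}\succeq0$. By compactness, it is uniformly approximated by maxima of finitely many of them. A finite maximum has the form \eqref{maxform}, with $\F$ a simplex. By Proposition \ref{synth}, every admissible function is therefore a uniform limit of network penalties, up to functions of $C$. Note that the penalty does not involve $\lambda$.

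\subsection{Proof of item 1}

Necessity follows from item 1 of Proposition \ref{conv}. Indeed, $g(C)$ and $\lambda\|R\|^2$ do not depend on $S$, and both properties survive limits.

For sufficiency, fix $\D=\D_\rho$ and $\delta>0$, and write $\zeta=(R,C)$. Let $\mathcal A_\lambda$ be the family of functions
\[
\phi(\Sigma)=\Tr JS-\pi-\lambda\|\zeta-\zeta_0\|^2,\qquad J\succeq0,
\]
with arbitrary $\pi$ and $\zeta_0$, that lie below $E$ on $\D$.

First, we claim that for each $\Sigma_0=(S_0,\zeta_0)\in\D$ there are $\lambda$ and $\phi\in\mathcal A_\lambda$ with $\phi(\Sigma_0)>E(\Sigma_0)-\delta$. For $t>0$, the point $S_0+tI$ is interior to the domain of the convex function $E(\cdot,\zeta_0)$. Let $J$ be a subgradient there. Monotonicity gives $J\succeq0$, and
\[
0\le t\Tr J\le E(S_0+2tI,\zeta_0)-E(S_0+tI,\zeta_0)\longrightarrow0\qquad(t\to0).
\]
Take $t$ small and lower the supporting plane slightly. This gives a function $\Tr JS-\pi$ that lies strictly below $E(\cdot,\zeta_0)$ and exceeds $E(\Sigma_0)-\delta$ at $S_0$. The compact set $\{\Sigma\in\D:\Tr JS-\pi\ge E(\Sigma)\}$ does not meet $\{\zeta=\zeta_0\}$. Subtracting $\lambda\|\zeta-\zeta_0\|^2$ with large $\lambda$ proves the claim.

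Second, $\sup\mathcal A_\lambda$ is nondecreasing in $\lambda$. Indeed, let $\phi\in\mathcal A_\lambda$, $\lambda'>\lambda$ and $(S_1,\zeta_1)\in\D$. Completing the square shows that $\phi-(\lambda'-\lambda)\|\zeta-\zeta_1\|^2$ belongs to $\mathcal A_{\lambda'}$, and this function agrees with $\phi$ at $(S_1,\zeta_1)$.

The relatively open sets $\{\sup\mathcal A_\lambda>E-\delta\}$ thus increase with $\lambda$ and cover $\D$. One of them equals $\D$. For this $\lambda$, compactness gives finitely many $\phi_i\in\mathcal A_\lambda$ with $E-\delta<\max_i\phi_i\le E$. Each $\phi_i+\lambda\|\zeta\|^2$ is affine, so
\[
\max_i\phi_i=\Psi-\lambda\|R\|^2-\lambda\|C\|^2
\]
with $\Psi$ admissible. A network with Hebbian gain $\lambda$ whose penalty approximates $\Psi$ has the required objective.

\subsection{Proof of item 2}

The subgradient argument above shows that a continuous, convex, nondecreasing $\Psi(S)$ is admissible, with affine functions of $S$ alone. The feedback case of Proposition \ref{synth} gives sufficiency. If $\lambda=0$, we use small positive gains.

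Conversely, let feedback networks with gains $\lambda_j$ approximate $E$ with $\rho\to\infty$ and $\delta\to0$. Then $E(S,R,C)-E(S,0,C)=-\lim_j\lambda_j\|R\|^2$. Also, $E(S,0,C)-E(0,0,C)$ is a limit of convex nondecreasing functions of $S$ alone. This is the stated form.

\section{Networks from semidefinite representations}

The next two appendices use the following consequence of Proposition \ref{synth}.

\begin{prop}\label{dual}
Let $\Psi$ be admissible on $\D=\D_\rho$. Let $\tilde\Psi$ have a representation \eqref{minform} with diagonal blocks of orders $m_j$, and suppose $\delta_1=\sup_\D|\Psi-\tilde\Psi|<\delta$. Then some network with $O(d^2+\sum_jm_j^2)$ neurons has a penalty within $\delta$ of $\Psi$, up to a function of $C$. For functions of $S$ on $\mathcal S$, the same holds with a feedback network and with $k$ in place of $d$.
\end{prop}

\begin{proof}
Append blocks that impose $\Sigma(\theta)\in\D$, and normalize as in Appendix \ref{Asynth}. Now $U(0)\succ0$, so strong semidefinite duality applies. It says that $\Tr J\Sigma-\pi_0\le\tilde\Psi(\Sigma)$ on $\D$ if and only if
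\[
\pi(\theta)-\Tr J\Sigma(\theta)+\pi_0=\Tr QU(\theta)+q\qquad\text{for all }\theta,
\]
for some $q\ge0$ and some $Q\succeq0$ with the same blocks as $U$. These are linear equations in $(J,\pi_0,Q,q)$.

Add the conditions $J_{yy}\succeq0$, $-LI\preceq J\preceq LI$ and $\Tr Q+q\le L$. The feasible set is then bounded, and maximizing $\Tr J\Sigma-\pi_0$ over it defines a function $\Psi^L$ of the form \eqref{maxform}. By construction, $\Psi^L\le\tilde\Psi\le\Psi+\delta_1$.

The admissible function $\Psi-\delta_1$ lies below $\tilde\Psi$. Any finite family of its affine minorants with $J_{yy}\succeq0$ is therefore feasible for large $L$. Hence $\Psi^L\ge\Psi-\delta_1-o(1)$ uniformly as $L\to\infty$. Apply Proposition \ref{synth} to $\Psi^L$.
\end{proof}

\section{Proof of Theorem \ref{sim}}\label{Asim}

\subsection{Proof of item 1}

The trajectories $R^*$ lie in a ball $\|R\|\le r_0$. Choose $\rho$ so that $\D_\rho$ contains $(RC^{-1}R^\top,R,C)$ whenever $\|R\|\le r_0+2$ and $C$ occurs in $\mathcal B$. For large $\lambda$, the function
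\begin{equation}\label{convexify}
\Psi=f(R,C)+\lambda\big(\|R\|^2+\|C\|^2\big)
\end{equation}
is convex on $\D_\rho$. It is the supremum of its tangent planes, which have $J_{yy}=0$, so it is admissible. Choose a network with Hebbian gain $\lambda$, and then $\varepsilon>0$, such that $|\Psi_\varepsilon-\Psi-g(C)|\le\lambda^{-3}$ on $\D_\rho$.

For fixed $W$, the lateral dynamics is gradient ascent, in a constant metric, on
\[
-\Tr\big[M^{-1}(PW+G)C(PW+G)^\top\big]+\varepsilon\log\det M-\cost(M).
\]
This function is strongly concave and has compact superlevel sets in $\{M\succ0\}$. Its maximizer $M^*(W,C)$ is therefore smooth, exponentially stable and globally attracting. Tikhonov's theorem \citep[Chapter 11]{khalil} now applies. As $\tau\to0$, solutions converge to those of the reduced system with $M=M^*(W,C)$. The convergence is uniform on $\mathcal B$ and on compact intervals of positive time on which the reduced solutions exist. It remains to analyze the reduced system.

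At $M=M^*$, the activity and the lateral weights form a saddle point of the mixed objective with $W$ fixed. Hence $R=FC$ minimizes
\[
R\longmapsto\Psi_\varepsilon(RC^{-1}R^\top,R,C)-2\langle W,R\rangle .
\]
This function is convex, because $K_{yy}\succ0$ in Eq.~\eqref{Psi}. Put $\bar R=W/\lambda$, and suppose $\|\bar R\|\le r_0+1$. On $\|R\|\le r_0+2$, the function differs by at most $\lambda^{-3}$ from
\[
f(R,C)+\lambda\|R-\bar R\|^2+\mathrm{const}.
\]
For large $\lambda$, the latter has Hessian at least $\lambda I$, and its minimizer is
\[
R_1=\bar R-\frac1{2\lambda}\nabla_Rf(\bar R,C)+O(\lambda^{-2}).
\]
On the sphere $\|R-R_1\|=3\lambda^{-2}$ it exceeds its minimum by more than $2\lambda^{-3}$. By convexity, $\|FC-R_1\|\le3\lambda^{-2}$. The feedforward rule becomes
\[
\frac{d\bar R}{dt}=2(FC-\bar R)=-\frac1\lambda\nabla_Rf(\bar R,C)+O(\lambda^{-2}).
\]
Gronwall's inequality gives $\bar R(\lambda t)=R^*(t)+O(1/\lambda)$ on $[0,t_0]$. In particular, the assumption $\|\bar R\|\le r_0+1$ remains valid. Since $FC=\bar R+O(1/\lambda)$, the claim follows by taking $\lambda$ large and then $\tau$ small.

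\subsection{Proof of item 2}

By Proposition \ref{dual}, it suffices to represent the function \eqref{convexify} exactly for large $\lambda$. We use $O(m+d^2)$ blocks of bounded order, together with the blocks that impose $\Sigma\in\D_\rho$. The representation is a moment relaxation \citep{lasserre}, applied to one gate at a time.

Since $4g_1g_2=(g_1+g_2)^2-(g_1-g_2)^2$, we may rewrite the circuit with $O(m)$ gates of three kinds: affine combinations of two values, squares, and reciprocals. Let $\zeta_j$ be the entries of $R$ and $C$. Each input or gate $g$ ranges over a compact interval $I_g$ on $\D_\rho$. For the argument of a reciprocal, this interval avoids $0$.

Introduce variables $\mu_g$ and $\chi_g$, which play the roles of the first and second moments of $g$. We impose the following constraints.
\begin{itemize}
\item For every $g$, $\mu_g^2\le\chi_g\le\max_{t\in I_g}t^2$. For inputs, $\mu_{\zeta_j}=\zeta_j$.
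\item If $g=\alpha_0+\alpha_1g_1+\alpha_2g_2$, the $3\times3$ moment matrix of $(1,g_1,g_2)$ is positive semidefinite, with one new variable for the mixed moment. The values $\mu_g$ and $\chi_g$ are obtained from this matrix by expanding $g$ and $g^2$.
\item If $g=\varphi(g_1)$ with $\varphi(t)=t^2$ or $1/t$, then $(\mu_{g_1},\chi_{g_1},\mu_g,\chi_g)$ is the mean of $(t,t^2,\varphi(t),\varphi(t)^2)$ under some probability measure on $I_{g_1}$.
\end{itemize}
The last condition requires only blocks of bounded order. Indeed, the moments up to degree four of measures on an interval are described by two semidefinite Hankel matrices \citep{karlin}. For a reciprocal, apply this fact to the measure multiplied by $t^{-2}$. All the variables are bounded. We minimize $\mu_f+\lambda\sum_j\chi_{\zeta_j}$.

Take a feasible point, and let $\bar g$ be the true value of the gate $g$ at $\zeta$. Define its bias and squared error by
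\[
b_g=\mu_g-\bar g,\qquad e_g=\chi_g-2\bar g\mu_g+\bar g^2\ge0 .
\]
Inputs have zero bias. Put $e_0=\sum_je_{\zeta_j}=\sum_j(\chi_{\zeta_j}-\zeta_j^2)$. At an affine gate,
\[
b_g=\alpha_1b_{g_1}+\alpha_2b_{g_2},\qquad e_g\le2\alpha_1^2e_{g_1}+2\alpha_2^2e_{g_2}.
\]
At the other gates, Taylor's theorem on $I_{g_1}$ gives
\[
|b_g|\le\max|\varphi'|\,|b_{g_1}|+\tfrac12\max|\varphi''|\,e_{g_1},\qquad e_g\le\max|\varphi'|^2\,e_{g_1}.
\]
By induction, $|b_f|\le\lambda_0e_0$, where $\lambda_0$ depends only on the circuit and on $\rho$. The quantity being minimized equals $\Psi+b_f+\lambda e_0$, which is at least $\Psi$ when $\lambda\ge\lambda_0$. The choice $\mu_g=\bar g$, $\chi_g=\bar g^2$ gives equality.

\section{Proof of Theorem \ref{size}}\label{Asize}

\subsection{Proof of item 1}

The upper bound is Proposition \ref{dual}. For the lower bound, take a feedback network and let
\[
\mathcal G_S=\{\Gamma\succeq0:\ P^\top\Gamma P\succeq S\}.
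\]
For $M\succ0$, Eq.~\eqref{K} gives $\inf_{\mathcal G_S}\langle M,\Gamma\rangle=\Tr K_{yy}(M)S$. If $M$ has a negative eigenvalue, the infimum is $-\infty$. The infimum is nondecreasing in $M$, so a singular $M\succeq0$ may be replaced by $M+tI$ with $t\to0$.

The cost is the convex conjugate of $\langle M^0,\Gamma\rangle+\frac12\langle\Gamma,c\circ\Gamma\rangle$. Fenchel duality therefore yields
\[
\Psi_0(S)=\min_{\Gamma\in\mathcal G_S}\ \langle M^0,\Gamma\rangle+\|B\|^2,\qquad B_{ij}=\sqrt{c_{ij}/2}\;\Gamma_{ij}.
\]
Replace $\|B\|^2$ by $\Tr Q$, subject to $\left[\begin{smallmatrix}I&B\\B&Q\end{smallmatrix}\right]\succeq0$. The minimizers are bounded for $S\in\mathcal S$, so we may add $S\succeq0$ and $\Tr Q\le L$ with $L$ large. The result is a representation with bounded feasible set and size $3N+2k+1\le6N$.

\subsection{Proof of item 2}

One direction follows from item 1. For the other, we first put representations in a standard form.

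Suppose $\tilde\Psi$ has a representation of size $m$, and let $L>\sup\tilde\Psi$. The truncated epigraph
\[
\{(S,t):S\in\mathcal S,\ \tilde\Psi(S)\le t\le L\}
\]
is an affine image of a bounded set $\F=\{U\succeq0\}$, with $U$ of order at most $m'=m+k+3$. The dimension $\ell$ of $\F$ is at most $m'^2$. By John's ellipsoid theorem, we can choose affine coordinates in which $\F$ contains the unit ball and lies in the ball of radius $\ell$. After normalization and a congruence,
\[
U(\theta)=I+\sum_i\theta_iA_i,\qquad -I\preceq A_i\preceq I .
\]
The coefficients of the affine map are bounded in terms of the radius of its image.

The set $\F$ is the unit sublevel set of $\lambda_{\max}(-\sum_i\theta_iA_i)$. This function lies between $\|\theta\|/\ell$ and $\|\theta\|$. We conclude the following.

\medskip
\noindent$(*)$ \emph{For epigraphs in a fixed ball, a standard form has $\mathrm{poly}(m,k)$ bounded coefficients. If two standard forms with the same dimensions have coefficients that differ by at most $\eta$, their epigraphs are within Hausdorff distance $\mathrm{poly}(m,k)\,\eta$.}
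\medskip

Now suppose $\net(\Psi,\delta)\le N$ for all $\delta$. By item 1, $\Psi$ is a uniform limit of functions with representations of size at most $6N$. Pass to a subsequence whose standard forms have the same dimensions and converge. The limit is again a standard form, and by $(*)$ its image is the truncated epigraph of $\Psi$. Thus $\Psi$ has a representation of size at most $6N+k+3$.

\subsection{Proof of item 3}

A \emph{spectrahedral shadow} is an affine image of a set $\{U\succeq0\}$ with $U$ affine. We use two published results.
\begin{itemize}
\item For $k\ge5$, the cone $\mathrm{COP}_k$ of symmetric matrices $Q$ with $u^\top Qu\ge0$ for all entrywise nonnegative $u$ is not a spectrahedral shadow \citep{bkt}.
\item Any such description of the cut polytope, which is affinely isomorphic to $\mathrm{conv}\{uu^\top:u\in\{\pm1\}^k\}$, needs $U$ of order $2^{\Omega(k^{2/13})}$ \citep[Corollary 1.2]{lrs}.
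\end{itemize}

Put $t=1/(2k)$. Then
\[
\{S\in\mathcal S:\Psi_+(S)\le t\}=\mathcal S\cap(tI-\mathrm{COP}_k),
\]
and $tI$ is an interior point of $\mathcal S$. A representation of $\Psi_+$ would describe this set as an affine image of a bounded set $\{U\succeq0\}$. Subtracting the set from $tI$ and homogenizing $U$ would describe the cone it generates, which is $\mathrm{COP}_k$. This is impossible, so item 2 gives the first claim.

Next, suppose $S\in\mathcal S$ has all diagonal entries equal to $1/k$, and $\Psi_\pm(S)\le1/k$. For optimal $w$, the matrix $\sum_uw_uuu^\top-S$ is positive semidefinite and has trace at most zero, so it vanishes. These matrices $S$ therefore form exactly the set $\frac1k\mathrm{conv}\{uu^\top\}$. A representation of $\Psi_\pm$ of size $m$ describes this set with order $m+O(k)$. The bound $m\le6N+k+3$ from item 2 gives the second claim.

\subsection{Proof of item 4}

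We use a counting argument in the manner of \citet{bdp} and \citet{akw}. Choose $2^{\Omega(k)}$ unit vectors with $(u^\top u')^2\le1/2$ for $u\ne u'$. For each nonempty subset $\mathcal U$ of them, put $\Psi_{\mathcal U}(S)=\max_{u\in\mathcal U}u^\top Su$. These penalties are convex, nondecreasing and $1$-Lipschitz.

Any two of them differ by at least $1/2$ at some point $uu^\top$. If we replace each by an approximation within $1/10$, their epigraphs, truncated at $L=2$, remain at Hausdorff distance at least $1/5$. By $(*)$, representations of size at most $m$ provide at most $\exp(\mathrm{poly}(m,k))$ such separated sets. There are $2^{2^{\Omega(k)}}$ penalties, so one of them has $\sdp(\Psi_{\mathcal U},1/10)\ge2^{\Omega(k)}$. Item 1 completes the proof.

\section{Proof of Theorem \ref{frac}}\label{Afrac}

\subsection{Proof of item 1}

Take a singular value decomposition $WC^{1/2}=\sum_i\sqrt{b_i}\,u_iv_i^\top$, with $b_1\ge\dots\ge b_k\ge0$. Ky Fan's inequality gives $\sum_{i\le j}v_i^\top C^{-1}v_i\ge\sum_{i\le j}1/\sigma_i$ for each $j$. Summation by parts then yields
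\[
l_p(W)=\sum_i\Big(b_i\,v_i^\top C^{-1}v_i-\frac{b_i^p}p\Big)\ge\sum_i\Big(\frac{b_i}{\sigma_i}-\frac{b_i^p}p\Big).
\]
The $i$th term on the right has the unique minimizer $b_i=\sigma_i^{1/(1-p)}=\sigma_i^{r+1}$. The matrices in the statement attain the resulting bound.

Every minimizer must have these values $b_i$, so it has full rank and $l_p$ is differentiable there. Stationarity reads $(WCW^\top)^{1-p}W=WC$. This gives $Cv_i=\sigma_iv_i$, and hence the stated form.

\subsection{Proof of item 2}

\subsubsection*{The network}

Here $r\ge1$. Set $\lambda=1$ and $L=2\sigma_+$, and define
\[
\psi(s)=\max_{0\le\mu\le L}\Big(\mu s-\frac{\mu^r}r\Big),\qquad
\Psi(S)=\Tr\psi(S)=\max_{0\preceq J\preceq LI}\Tr\Big(JS-\frac{J^r}r\Big).
\]
The last equality follows from von Neumann's trace inequality. Replace $1/r$ by a binary fraction $\alpha=0.a_1\dots a_\ell\in(0,1)$ within $2^{-\ell}$ of it. This changes $\Psi$ by $O(k2^{-\ell})$, uniformly in $S$.

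We represent the new function by a chain of matrix geometric means, as in \citet{fs}. Maximize $\Tr JS-\alpha\Tr H$ over symmetric matrices satisfying
\[
0\preceq J\preceq LI,\qquad 0\preceq H\preceq L^{1/\alpha}I,\qquad J\preceq T_0,\qquad T_\ell=I,
\]
\[
\begin{bmatrix}H^{a_j}&T_{j-1}\\T_{j-1}&T_j\end{bmatrix}\succeq0\qquad(1\le j\le\ell).
\]
Here $H^{a_j}$ is $I$ or $H$. The largest feasible $T_{j-1}$ is the geometric mean of $H^{a_j}$ and $T_j$, which is monotone in both arguments. Induction gives $T_0\preceq H^\alpha$, and equality is feasible. Next, $0\preceq J\preceq H^\alpha$ implies $\Tr J^{1/\alpha}\le\Tr H$, with equality for $H=J^{1/\alpha}$. The program therefore has the desired value. Its feasible set is bounded, and it has $O(\ell)$ blocks of order at most $2k$.

Fix $\rho>\max\{1,\ \sigma_+^{r-1},\ (kL^r+2)/\sigma_+\}$ and a small $\delta'<1$. Propositions \ref{synth} and \ref{conv} give a feedback network with $O(k^2\log(k/\delta'))$ neurons and a noise level $\varepsilon>0$ such that
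\[
|\Psi_\varepsilon-\Psi-\mathrm{const}|\le\delta'\qquad\text{for }S\succeq0,\ \Tr S\le2\rho .
\]

\subsubsection*{The limit of learning}

By Proposition \ref{conv}, almost every solution converges to a point satisfying Eqs.~\eqref{crit} and \eqref{second}. We first show that $\Tr S\le\rho$ there. Otherwise, convexity and the bound $\Psi(S)\ge L\Tr S-kL^r$ would give
\begin{align*}
\sigma_+\Tr S\ge\Tr KS\ge\Psi_\varepsilon(S)-\Psi_\varepsilon(0)
&\ge\frac{\Tr S}\rho\Big[\Psi_\varepsilon\Big(\frac{\rho S}{\Tr S}\Big)-\Psi_\varepsilon(0)\Big]\\
&\ge\Big(L-\frac{kL^r+2}\rho\Big)\Tr S,
\end{align*}
contrary to the choice of $\rho$.

The matrix $KS=YCY^\top$ is symmetric, so $K$ and $S$ commute. Let $u_i$ be common orthonormal eigenvectors, with eigenvalues $\mu_i$ and $s_i$. Convexity of $\Psi_\varepsilon$ along the line $S+(s-s_i)u_iu_i^\top$ gives
\begin{equation}\label{line}
\psi(s)-\mu_is\ge\psi(s_i)-\mu_is_i-2\delta'\qquad(0\le s\le\rho).
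\end{equation}

Suppose some $s_i=0$. Then $\operatorname{rank}Y<k$, so $\ker Y$ contains an eigenvector of $C$ with eigenvalue at least $\sigma_k$. Eq.~\eqref{second} gives $\mu_i\ge\sigma_-$, and hence $\psi(s)\ge\sigma_-s-2\delta'$ on $[0,1]$. This is false for small $\delta'$, because $\psi(s)=o(s)$ as $s\to0$.

Thus $Y$ has rank $k$ and spans a principal subspace. By Eq.~\eqref{crit}, after reordering, $\mu_i=\sigma_i$ and $Y=\sum_i\sqrt{s_i}\,u_iv_i^\top$, with orthonormal $v_i$ satisfying $Cv_i=\sigma_iv_i$.

The convex function $\psi(s)-\sigma_is$ has its minimum at $\sigma_i^{r-1}\le\rho$. It grows at least quadratically near this point, uniformly for $\sigma_i\in[\sigma_-,\sigma_+]$. Indeed, $\psi'(s)=s^{1/(r-1)}$ near the minimum if $r>1$, and $\psi(s)=L\max(s-1,0)$ if $r=1$. Eq.~\eqref{line} now gives $s_i=\sigma_i^{r-1}+O(\sqrt{\delta'})$. Therefore
\[
W=YC^{1/2}=\sum_i\sqrt{s_i\sigma_i}\,u_iv_i^\top
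\]
is within $O(\sqrt{k\delta'})$ of a minimizer. Take $\delta'$ to be a small multiple of $\delta^2/k$.

\subsection{Proof of item 3}

At a fixed point, $W=\lambda YC^{1/2}$, so $\lambda^2S=WC^{-1}W^\top$. At minimizers of $l_p$, this matrix has eigenvalues $\sigma_i^{r-1}$ for $C$ and $(\beta\sigma_i)^{r-1}$ for $C'$. Since $r<1$ and $\beta\sigma_k>\sigma_1$, every number in the second list is smaller than every number in the first. Hence there is $\delta>0$, independent of the network, such that the two fixed points would satisfy $0\prec S'\prec S$.

Both outputs then have rank $k$. By Eq.~\eqref{crit}, the eigenvalues of $K$ are among the $\lambda\sigma_j$, and those of $K'$ are among the $\lambda\beta\sigma_j$. Thus $K'\succ K$, and
\[
\Tr(K'-K)(S'-S)<0 .
\]
This is impossible, because $K$ and $K'$ are gradients of the same convex function $\Psi_\varepsilon$ at $S$ and $S'$.

\begin{thebibliography}{99}

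\bibitem[Averkov et al.(2018)]{akw} Averkov, G., Kaibel, V., and Weltge, S. (2018). Maximum semidefinite and linear extension complexity of families of polytopes. \emph{Mathematical Programming}, 167.

\bibitem[Bodirsky et al.(2024)]{bkt} Bodirsky, M., Kummer, M., and Thom, A. (2024). Spectrahedral shadows and completely positive maps on real closed fields. \emph{Journal of the European Mathematical Society}. arXiv:2206.06312.

\bibitem[Bri\"et et al.(2015)]{bdp} Bri\"et, J., Dadush, D., and Pokutta, S. (2015). On the existence of 0/1 polytopes with high semidefinite extension complexity. \emph{Mathematical Programming}, 153.

\bibitem[Centorrino et al.(2025)]{centorrino} Centorrino, V., Bullo, F., and Russo, G. (2025). Similarity matching networks: Hebbian learning and convergence over multiple time scales. arXiv:2506.06134.

\bibitem[Fawzi and Saunderson(2017)]{fs} Fawzi, H., and Saunderson, J. (2017). Lieb's concavity theorem, matrix geometric means, and semidefinite optimization. \emph{Linear Algebra and its Applications}, 513.

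\bibitem[Gouveia et al.(2013)]{gpt} Gouveia, J., Parrilo, P. A., and Thomas, R. R. (2013). Lifts of convex sets and cone factorizations. \emph{Mathematics of Operations Research}, 38.

\bibitem[Karlin and Studden(1966)]{karlin} Karlin, S., and Studden, W. J. (1966). \emph{Tchebycheff Systems}. Interscience.

\bibitem[Khalil(2002)]{khalil} Khalil, H. K. (2002). \emph{Nonlinear Systems}, third edition. Prentice Hall.

\bibitem[Lasserre(2001)]{lasserre} Lasserre, J. B. (2001). Global optimization with polynomials and the problem of moments. \emph{SIAM Journal on Optimization}, 11.

\bibitem[Lee et al.(2015)]{lrs} Lee, J. R., Raghavendra, P., and Steurer, D. (2015). Lower bounds on the size of semidefinite programming relaxations. \emph{STOC}. arXiv:1411.6317.

\bibitem[Lindsey and Litwin-Kumar(2020)]{lindsey} Lindsey, J., and Litwin-Kumar, A. (2020). Learning to learn with feedback and local plasticity. \emph{NeurIPS}. arXiv:2006.09549.

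\bibitem[Linsker(1992)]{linsker} Linsker, R. (1992). Local synaptic learning rules suffice to maximize mutual information in a linear network. \emph{Neural Computation}, 4.

\bibitem[Lipshutz et al.(2023)]{lipshutz23} Lipshutz, D., Bahroun, Y., Golkar, S., Sengupta, A. M., and Chklovskii, D. B. (2023). Normative framework for deriving neural networks with multicompartmental neurons and non-Hebbian plasticity. \emph{PRX Life}, 1. arXiv:2302.10051.

\bibitem[Lipshutz and Lipshutz(2026)]{lipshutz26} Lipshutz, D., and Lipshutz, R. J. (2026). Global stability of a Hebbian/anti-Hebbian network for principal subspace learning. arXiv:2601.13170.

\bibitem[{\L}ojasiewicz(1984)]{loj} {\L}ojasiewicz, S. (1984). Sur les trajectoires du gradient d'une fonction analytique. \emph{Seminari di Geometria 1982--1983}, Bologna.

\bibitem[Miao and Hua(1998)]{miao} Miao, Y., and Hua, Y. (1998). Fast subspace tracking and neural network learning by a novel information criterion. \emph{IEEE Transactions on Signal Processing}, 46.

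\bibitem[Mjolsness and Garrett(1990)]{mjolsness} Mjolsness, E., and Garrett, C. (1990). Algebraic transformations of objective functions. \emph{Neural Networks}, 3.

\bibitem[Obeid et al.(2019)]{obeid} Obeid, D., Ramambason, H., and Pehlevan, C. (2019). Structured and deep similarity matching via structured and deep Hebbian networks. \emph{NeurIPS}. arXiv:1910.04958.

\bibitem[Panageas and Piliouras(2017)]{panageas} Panageas, I., and Piliouras, G. (2017). Gradient descent only converges to minimizers: non-isolated critical points and invariant regions. \emph{ITCS}.

\bibitem[Pehlevan and Chklovskii(2015)]{pc15} Pehlevan, C., and Chklovskii, D. B. (2015). A normative theory of adaptive dimensionality reduction in neural networks. \emph{NeurIPS}.

\bibitem[Pehlevan et al.(2018)]{psc} Pehlevan, C., Sengupta, A. M., and Chklovskii, D. B. (2018). Why do similarity matching objectives lead to Hebbian/anti-Hebbian networks? \emph{Neural Computation}, 30. arXiv:1703.07914.

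\bibitem[Pogodin et al.(2021)]{pogodin} Pogodin, R., Mehta, Y., Lillicrap, T. P., and Latham, P. E. (2021). Towards biologically plausible convolutional networks. \emph{NeurIPS}.

\bibitem[Seung(2019)]{seung19} Seung, H. S. (2019). Convergence of gradient descent-ascent analyzed as a Newtonian dynamical system with dissipation. arXiv:1903.02536.

\bibitem[Seung and Zung(2017)]{seungzung} Seung, H. S., and Zung, J. (2017). A correlation game for unsupervised learning yields computational interpretations of Hebbian excitation, anti-Hebbian inhibition, and synapse elimination. arXiv:1704.00646.

\end{thebibliography}

\end{document}
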